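# Limits of transient amplification in deep-Hebbian neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network that stores a sequence has a non-normal coupling matrix, so its activity may grow for a while even when the silent state is stable. We determine how large this growth can be in the deep-Hebbian network of Jiang, Chen, Hou and Huang, without the concurrent Hebbian term and with arbitrary weights on the lags $1,\dots,d$. The cue is a fixed finite combination of stored patterns plus independent noise, and the number of neurons tends to infinity at fixed time. In the stable phase, a single pattern with or without noise is never amplified. For general cues, at every fixed load, the largest possible amplification is of order $d^{1/2}$, and of order $d^{1/4}$ if the weights are non-negative. The flat windows of the original model never amplify by more than an absolute constant. These results hold for $\tanh$ neurons with Gaussian patterns, and in mean square for the linearized dynamics with Rademacher patterns.

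## I. Introduction

Temporally asymmetric Hebbian learning stores a sequence by connecting each pattern to its successor [2,3]. A wider plasticity window connects it to several successors, which changes both the replay [4] and the spectrum of the couplings. Jiang *et al.* [1] computed this spectrum for a flat window of depth $d$. They found a null phase, in which the silent state is linearly stable. In this phase they saw the currents of some neurons rise after a cue before decaying. They attributed the rise to non-normality, and conjectured that the null phase is computationally useful.

Eigenvalues do not say how large such a transient can be. For couplings with independent entries, the norm of the response to a random input decays monotonically [5,6], although inputs adapted to the matrix can grow [7]. Excitatory-inhibitory structure can produce strong amplification [8,9]. Closest to the present work, Ahmadian, Fumarola and Miller [10] derived a formula for the linear response of a structured matrix perturbed by independent noise. Our linear response has the same form as theirs. To our knowledge, the largest amplification that a Hebbian window can produce has not been determined.

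Here we solve this problem, up to constants, for networks without a concurrent term and for cues built from finitely many patterns and noise. The single-pattern cue used in Ref. [1] is never amplified at the population level, whatever the window. Flat windows give bounded amplification for all these cues. Shaped windows improve this to order $\sqrt d$, and no window does better. With Gaussian patterns, the bounds hold for the nonlinear network at any cue amplitude. They rest on two inequalities between positive kernels, which follow from the location of the spectral edge alone.

## II. Model

With time in units of the neuronal time constant, the currents obey

$$\dot r=-r+J\Phi(r),\qquad J=\frac1N\xi^TX\xi,\qquad X=\sum_{\ell=1}^d\gamma_\ell S^\ell .\tag{1}$$

Here $\Phi=\tanh$, and $S$ is the cyclic shift on $\mathbb R^P$. The rows $\xi^\mu$ of the $P\times N$ matrix $\xi$ are the patterns, and $P/N\to\alpha\in(0,\infty)$. The entries are independent standard Gaussians unless stated otherwise. A *window* is a nonzero real vector $(\gamma_1,\dots,\gamma_d)$. The model of Ref. [1] with $c=0$ is the *flat* window $\gamma_\ell=\gamma$. The *linearized dynamics* is Eq. (1) with $\Phi(r)=r$.

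A *cue* is a nonzero initial state

$$r(0)=\sum_\mu a_\mu\xi^\mu+\sigma\zeta ,\tag{2}$$

where $\zeta$ is an independent standard Gaussian vector. The finitely supported real sequence $a$ and the number $\sigma$ do not depend on $N$. The amplification at time $t$ is

$$R(t)=\lim_{N\to\infty}\frac{\|r(t)\|}{\|r(0)\|}.$$

This limit exists in probability by Lemma 1 below.

Write $\langle\cdot\rangle$ for the average over $\theta\in[-\pi,\pi]$, and put

$$\Lambda(\theta)=\sum_\ell\gamma_\ell e^{i\ell\theta},\qquad g_w=\frac1{w-\Lambda},\qquad F(w,u)=\alpha\langle|\Lambda|^2g_w\overline{g_u}\rangle .$$

With the Green's function equal to $1/w$, the equations of Ref. [1] for the outer spectral boundary reduce to $F(w,w)=1$. We therefore define the *right edge* as

$$x=\sup\{\operatorname{Re}w:F(w,w)\ge1\}.\tag{3}$$

For example, $x=|\gamma|\sqrt{1+\alpha}$ when $d=1$. The *null phase* is $x<1$. We make no claim about individual eigenvalues at finite $N$.

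Since $\operatorname{Re}\Lambda$ has mean zero, its maximum is positive. By Fatou's lemma, $F(w,w)$ diverges as $w$ approaches a rightmost point of the curve $\Lambda$. Hence $x>0$ and

$$D(\theta):=x-\operatorname{Re}\Lambda(\theta)>0.$$

Moreover, $F(w,w)<1$ on $H=\{\operatorname{Re}w>x\}$, and $F(w,w)\le1$ on its boundary.

## III. Amplification in the null phase

**Theorem 1.** *For every window, load, cue and time $t\ge0$,*

$$R(t)\le A\,e^{(x-1)t},$$

*where one may take*

- (a) *$A=1$ if at most one $a_\mu$ is nonzero;*
- (b) *$A=8\sqrt d$ in all cases;*
- (c) *$A=7d^{1/4}$ if all $\gamma_\ell\ge0$;*
- (d) *$A=27$ if the window is flat, of either sign.*

In particular, throughout the null phase, no cue of the form (2) leads to sustained activity in the large-$N$ dynamics. Part (a) does not prevent individual currents from rising, as seen in Ref. [1]. It shows that the population norm cannot exceed its initial value.

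**Theorem 2.** *For every $\alpha>0$ there is a constant $C_\alpha$ with the following property. For every $d$ there are a window with $x<1$, a cue $\varepsilon(\xi^1+\dots+\xi^L)$ and a time $t$ such that*

$$R(t)\ge\sqrt d/C_\alpha .$$

*With the additional requirement $\gamma_\ell\ge0$, the same holds with $d^{1/4}$ in place of $\sqrt d$.*

Both theorems also hold for the linearized dynamics, with Gaussian or Rademacher patterns, if $\|r\|^2$ is replaced by its expectation in the definition of $R$.

## IV. Mean-field dynamics and the upper bounds

### A. Closed equation for the covariance

Put $E_\lambda(s)=e^{\lambda s}$ and $\hat a(\theta)=\sum_\mu a_\mu e^{i\mu\theta}$, and define

$$\Gamma_0(s,s')=\sigma^2+\langle|\hat a|^2e^{s\Lambda+s'\bar\Lambda}\rangle,$$

$$(\mathcal FQ)(s,s')=\alpha\int_0^s\!\!\int_0^{s'}\langle|\Lambda|^2e^{(s-v)\Lambda+(s'-v')\bar\Lambda}\rangle\, Q(v,v')\,dv'\,dv .$$

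The Volterra operator $\mathcal F$ preserves positive semidefiniteness, and so does $\mathcal R=(1-\mathcal F)^{-1}=\sum_{n\ge0}\mathcal F^n$. Under the Laplace transform with weight $e^{-ws-\bar us'}$, the operator $\mathcal F$ becomes multiplication by $F(w,u)$.

**Lemma 1.** *Let $\Phi$ be $\tanh$ or the identity. Then $N^{-1}r(t)\cdot r(t')$ converges in probability to a continuous covariance $\Delta(t,t')$. Let $\varrho$ be a centered Gaussian process with this covariance, and put*

$$G(t)=\mathbb E\,\Phi'(\varrho(t)),\qquad s(t)=\int_0^tG.$$

*Let $\Gamma$ and $Q$ be the covariances of $e^t\varrho(t)$ and $e^t[\Phi(\varrho(t))/G(t)-\varrho(t)]$, both parametrized by $s$. Then*

$$\Gamma=\Gamma_0+\mathcal F(\Gamma+Q).\tag{4}$$

*For the linearized dynamics, $s=t$ and $Q=0$, and $N^{-1}\mathbb E\|r(t)\|^2\to\Delta(t,t)$ for both pattern distributions.*

Equations of this kind are familiar in the mean-field theory of sequence memory [3,4,11]. Appendix A gives a proof.

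### B. Two kernel inequalities

For kernels on $H\times H$, write $K_1\preceq K_2$ if $K_2-K_1$ is positive semidefinite. Set

$$\Sigma=w+\bar u-2x,\qquad \beta=\frac{\alpha x}{1+\alpha},\qquad \Pi=\sup_{w\in H}2\alpha\operatorname{Re}\langle|\Lambda|^2g_w\rangle,$$

$$B=\min(2\beta,6\Pi),\qquad F_1(w,u)=\Big\langle\frac{\alpha|\Lambda|^2}{2D}\,g_w\overline{g_u}\Big\rangle .$$

**Lemma 2.** *For every window and load,*

$$\frac F{1-F}\preceq\frac B\Sigma,\qquad \frac{F_1}{1-F}\preceq\frac1\Sigma .\tag{5}$$

The proof is in Appendix B. We now translate these inequalities to the time domain.

Each left side in (5) is the Laplace transform of a continuous kernel $K(s,s')$ of at most exponential growth. An inequality with right side $b/\Sigma$ says that

$$\iint K(s,s')f(s)\overline{f(s')}\,ds\,ds'\le b\int e^{2xs}|f(s)|^2ds$$

whenever $f$ is a finite combination of exponentials $e^{-ws}$ with $\operatorname{Re}w>M$, for a large fixed $M$. These combinations are dense in $L^2(e^{2Ms}ds)$, where both sides are continuous. We may thus take $f(s)=h(T-s)1_{s\le T}$.

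For continuous $h$, define the Hilbert seminorms

$$\|h\|_T^2=e^{-2xT}[\mathcal R(h\otimes\bar h)](T,T),\qquad \|h\|_2^2=\int_0^Te^{-2xs}|h(s)|^2ds .$$

With $*$ denoting convolution in time, Lemma 2 gives

$$\|h\|_T^2\le e^{-2xT}|h(T)|^2+B\|h\|_2^2,\tag{6}$$

$$\Big\langle\frac{\alpha|\Lambda|^2}{2D}\,\|E_\Lambda*h\|_T^2\Big\rangle\le\|h\|_2^2 .\tag{7}$$

In particular, for $\operatorname{Re}\lambda<x$,

$$\|E_\lambda\|_T^2\le\max\Big\{1,\frac B{2(x-\operatorname{Re}\lambda)}\Big\}.\tag{8}$$

### C. Proof of Theorem 1 for the linearized dynamics

By Eq. (4), $\Gamma=\mathcal R\Gamma_0$. Hence

$$e^{2(1-x)T}\Delta(T,T)=\sigma^2\|E_0\|_T^2+\langle|\hat a|^2\|E_\Lambda\|_T^2\rangle ,\tag{9}$$

while $\Delta(0,0)=\sigma^2+\langle|\hat a|^2\rangle$. Since $B\le2x$, Eq. (8) gives $\|E_0\|_T\le1$.

**A single pattern.** Here $|\hat a|$ is constant. For $w\in H$, the mean value property in the unit disc gives $\langle g_w\rangle=1/w$. Since $\Lambda g_w=wg_w-1$, it follows that

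$$w\bar u\,\langle g_w\overline{g_u}\rangle=1+F/\alpha .\tag{10}$$

Therefore

$$\frac{\langle g_w\overline{g_u}\rangle}{1-F}=\frac1{w\bar u}\Big(1+\frac{1+\alpha}\alpha\,\frac F{1-F}\Big).$$

Invert the transform and apply Eq. (6) with $h=E_0$ and $B\le2\beta$:

$$\langle\|E_\Lambda\|_T^2\rangle\le e^{-2xT}+2x\int_0^Te^{-2xs}ds=1 .$$

This proves (a).

**A general cue.** Let $v=\max|\Lambda'|$. We claim that for every $\theta_0$,

$$\|E_{\Lambda(\theta_0)}\|_T\le2\max(1,K^{1/4}),\qquad K=\frac{16\pi Bv}{\alpha x^2}.\tag{11}$$

Write $\Lambda_0$ and $D_0$ for the values at $\theta_0$. If $D_0\ge x/4$, Eq. (8) gives the bound $2$. Assume then that $D_0<x/4$.

On the set $I=\{\theta:|\Lambda-\Lambda_0|\le D_0\}$ we have $D\le2D_0$ and $\operatorname{Re}\Lambda\ge x/2$. This set is not the whole circle, so it contains an arc of length $2D_0/v$. Thus

$$m:=\Big\langle1_I\frac{\alpha|\Lambda|^2}{2D}\Big\rangle\ge\frac{\alpha x^2}{16\pi v}.$$

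The resolvent identity and Young's inequality give

$$E_{\Lambda_0}*h=E_\Lambda*h+(\Lambda_0-\Lambda)\,E_\Lambda*(E_{\Lambda_0}*h),\qquad \|E_{\Lambda_0}*h\|_2\le\|h\|_2/D_0 .$$

Take the $L^2$ norm over $I$ with weight $\alpha|\Lambda|^2/2D$, and apply Eq. (7) to each term on the right. This yields

$$\sqrt m\,\|E_{\Lambda_0}*h\|_T\le2\|h\|_2 .$$

For $\eta>0$, decompose

$$E_{\Lambda_0}=E_{\Lambda_0-\eta}+E_{\Lambda_0}*h,\qquad h=\eta E_{\Lambda_0-\eta},\qquad\|h\|_2^2\le\eta/2.$$

Choose $2\eta=B/M$ with $M\ge1$. By Eq. (8) and the preceding estimate,

$$\|E_{\Lambda_0}\|_T\le\sqrt M+\sqrt{K/M}.$$

Taking $M=\max(1,\sqrt K)$ proves Eq. (11). By Eq. (9), it remains only to bound $K$.

Since $B\le2\alpha x$, we have $K\le32\pi v/x$. Also $|\gamma_\ell|=2|\langle De^{-i\ell\theta}\rangle|\le2x$, so $v\le\sum\ell|\gamma_\ell|\le2xd^2$. This proves (b). For non-negative weights, $v\le d\Lambda(0)\le dx$, which proves (c).

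For a flat window, put $z=e^{i\theta}$. Modulo $z^{d+1}$ we have $wg_w=(1-z)/[1-(1+\gamma/w)z]$. Summing the coefficients of $z,\dots,z^d$ gives

$$\langle|\Lambda|^2g_w\rangle=\langle\bar\Lambda(wg_w-1)\rangle=\gamma\big[(1+\gamma/w)^d-1\big].$$

If $\gamma>0$, then $x>\gamma d$, so the bracket has modulus at most $e-1$ on $H$. If $\gamma<0$, evaluating $\operatorname{Re}\Lambda$ at $\theta=3\pi/(2d+1)$ gives $x>|\gamma|(d/5+1/2)$. Then $|1+\gamma/w|\le1$ on $H$.

In both cases $\Pi\le4\alpha|\gamma|$, $v\le|\gamma|d^2$ and $x\ge|\gamma|d/5$. Hence $K\le9600\pi$, which proves (d). ∎

The rate $x-1$ is exact for the linearized dynamics. Indeed, $F(w,w)=1$ at some point of $\partial H$, and the transform of $\mathcal R\Gamma_0$ diverges there.

### D. Proof of Theorem 1 for the nonlinear network

Equation (4) gives

$$\Gamma=\mathcal R\Gamma_0+(\mathcal R-1)Q.\tag{12}$$

The first term is the linear solution at time $s$, which we have just bounded. Equation (6) applies to the second term, because a continuous covariance is a uniformly convergent sum of terms $h\otimes\bar h$. Using $B\le2x$, we obtain

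$$e^{-2xs}\Gamma(s,s)\le A^2\Delta(0,0)+2x\int_0^se^{-2xs'}Q(s',s')\,ds'.$$

Gaussian integration by parts and $\tanh^2\varrho\le\varrho\tanh\varrho$ give

$$\mathbb E\,\Phi(\varrho)^2\le\mathbb E\,\varrho\,\Phi(\varrho)=G\Delta(t,t).$$

Consequently $Q(s,s)\le(1/G-1)\Gamma(s,s)$. Since $\int_0^s(1/G-1)\,ds'=t-s$, Gronwall's inequality yields

$$\Gamma(s,s)\le A^2\Delta(0,0)\,e^{2xt}.$$

Finally, $\Gamma(s,s)=e^{2t}\Delta(t,t)$. ∎

## V. Optimal windows and the Jacobian edge

### A. Windows attaining the bounds

The construction places one Fourier mode close to the spectral edge, while keeping its own contribution to $F$ small. The other modes keep $F$ close to one nearby. The slow mode then drives a nearly critical background for a long time.

For signed weights, put $n=d+1$ and take

$$\gamma_\ell=2\Big(1-\frac\ell n\Big)\Big[\frac{1-\eta}n-\eta\cos\frac{2\pi\ell}n\Big],\qquad\kappa=\frac1n .\tag{13}$$

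For non-negative weights, take

$$\gamma_\ell=\eta\,\delta_{\ell1}+\frac{1-\eta-\kappa}d,\qquad\kappa=d^{-1/2}.\tag{14}$$

**Lemma 3.** *Fix $\alpha$. For all large $d$, one can choose $\eta$ in either family so that*

$$x\le1,\qquad1-\kappa\le\Lambda(0)<1,\qquad1-F(1+\kappa,1+\kappa)\le C\kappa ,$$

*where $C$ depends only on $\alpha$.*

The proof is in Appendix C.

*Proof of Theorem 2.* Bounded $d$ is covered by $R(0)=1$, so take a window from Lemma 3. We use the resolvent lower bound familiar from the Kreiss matrix theorem [14].

Let $\nu(t)=e^{xt}\|E_{\Lambda(0)}\|_t$. The positive kernel $\mathcal R(E_{\Lambda(0)}\otimes\bar E_{\Lambda(0)})$ is bounded in modulus by $\nu(t)\nu(t')$. By Eq. (11), its Laplace transform converges on $H\times H$. At $w=u=1+\kappa$ we get

$$\frac1{(w-\Lambda(0))\sqrt{1-F(w,w)}}\le\int_0^\infty e^{-wt}\nu(t)\,dt\le\frac1\kappa\sup_te^{-t}\nu(t).$$

Thus $e^{-t}\nu(t)\ge(9C\kappa)^{-1/2}$ for some finite $t$.

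For the cue $\xi^1+\dots+\xi^L$, the function $|\hat a|^2/L$ is the Fejér kernel. By Eq. (9), the linear amplification at time $t$ tends to $e^{-t}\nu(t)$ as $L\to\infty$. Multiplying the window by a factor slightly below one makes $x<1$ and changes this amplification arbitrarily little.

For $\tanh$ neurons, multiply the cue by $\varepsilon\to0$. Theorem 1 gives $\Delta=O(\varepsilon^2)$, so $s(t)\to t$. The second term in Eq. (12) is non-negative on the diagonal. Hence $\liminf_{\varepsilon\to0}R(t)$ is at least the linear amplification. ∎

### B. Right edge of the Jacobian spectrum

Lemma 2 also applies to the shifted Jacobian $J\operatorname{diag}\Phi'$. Let $m_1>0$ and $m_2$ be the first two empirical moments of the gains $\Phi'\in[0,1]$. On the outer branch $\hat t'=0$, the boundary equations of Ref. [1] reduce to

$$m_2F(w/m_1,w/m_1)=m_1^2.$$

Define $x_J$ from this equation as in Eq. (3). Reference [1] states that $x_J\le x$ because the gains are at most one. For a non-normal matrix this needs an argument, and we obtain a stronger bound.

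**Corollary.** *For every window,*

$$x_J\le\frac{m_1^2+\alpha m_2}{(1+\alpha)m_1}\,x\le x .$$

*The first inequality is asymptotically attained by the windows (13) of Lemma 3 as $d\to\infty$.*

*Proof.* On the diagonal, Eq. (5) gives $F(w,w)\le\beta/(\operatorname{Re}w-x+\beta)$ for $w\in H$. So $F(w,w)\ge m_1^2/m_2$ forces $\operatorname{Re}w\le x-\beta+\beta m_2/m_1^2$. Multiplying by $m_1$ gives the first inequality. The second follows from $m_1^2\le m_2\le m_1$.

For the windows (13), we have $x\le1$ and $\eta\to1/(1+\alpha)$. Equation (C3) below gives $F(w,w)\ge\alpha\eta/(w-\eta)-o(1)$ for fixed real $w\ge1$. This matches the upper bound. ∎

## VI. Conclusion

For the windows and cues considered here, the spectral edge controls the activity at all times, up to a prefactor whose largest order is now known. That prefactor is bounded for flat windows, and it equals one for a single pattern. Shaped windows raise it to order $d^{1/4}$ with non-negative weights and to order $d^{1/2}$ with both signs. The gain comes entirely from crosstalk among the stored patterns, since the direct term $\Gamma_0$ in Eq. (4) never outgrows the edge.

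Three cases are not covered: a nonzero concurrent term, the nonlinear network with Rademacher patterns, and cues or times that depend on $N$. A concurrent term adds a retarded self-interaction, so the Gaussian closure of Lemma 1 no longer applies.

## Appendix A: Details of the mean-field calculation

We use the conditioning method of Ref. [12]. Asymptotic symbols refer to Euclidean norms and hold in probability.

**Discrete time.** The Euler scheme with step $\epsilon$ can be written as

$$r^k=\xi^Tq^k+\sigma_k\zeta,\qquad q^{k+1}=(1-\epsilon)q^k+\epsilon X\xi u^k/\sqrt N,$$

where $q^0=a$, $\sigma_k=(1-\epsilon)^k\sigma$ and $u^k=\Phi(r^k)/\sqrt N$. Since $\|\xi\|=O(\sqrt N)$, both $q^k$ and $u^k$ are $O(1)$.

Apply Gram–Schmidt to the $q^k$ and to the $u^k$, obtaining orthonormal vectors $f_k$ and $e_k$. If a new vector lies in the previous span, choose any new orthogonal direction based on the past. Reveal $\xi^Tf_0,\xi e_0,\xi^Tf_1,\dots$ in this order.

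At each step, the block of $\xi$ between the orthogonal complements of the used vectors is conditionally standard Gaussian. Padding with independent Gaussians, we obtain standard Gaussian vectors $z_0,y_0,z_1,y_1,\dots$, each independent of the past and of $\zeta$, with

$$\xi^Tf_k=z_k+\sum_{j<k}e_j(y_j\cdot f_k-z_k\cdot e_j),\qquad \xi e_k=y_k+\sum_{j\le k}f_j(z_j\cdot e_k-y_k\cdot f_j).$$

The products $z_k\cdot e_j$ for $j<k$ and $y_k\cdot f_j$ for $j\le k$ are standard Gaussian scalars. Therefore

$$\xi^Tq^k=\sum_{j\le k}(f_j\cdot q^k)z_j+\sum_{j<k}(y_j\cdot q^k)e_j+O(1),\tag{A1}$$

$$\xi u^k=\sum_{j\le k}(e_j\cdot u^k)y_j+\sum_{j\le k}(z_j\cdot u^k)f_j+O(1).\tag{A2}$$

We show by induction that $y_j\cdot q^k=o(\sqrt N)$ for $j<k$. Assume this through step $k$. By Eq. (A1), $r^k$ is a bounded combination of the $z_j$ and $\zeta$, up to $o(\sqrt N)$. Since $\Phi$ is Lipschitz, the law of large numbers holds uniformly over bounded coefficients. With Gaussian integration by parts, it gives, for $j,l\le k$,

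$$\frac{z_j\cdot u^k}{\sqrt N}=G_k\,f_j\cdot q^k+o(1),\qquad u^k\cdot u^l=\Psi_{kl}+o(1).$$

Here $G_k=\mathbb E\Phi'(\varrho_k)$ and $\Psi_{kl}=\mathbb E\Phi(\varrho_k)\Phi(\varrho_l)$, where the Gaussian vector $\varrho$ has covariance

$$q^k\cdot q^l+\sigma_k\sigma_l=N^{-1}r^k\cdot r^l+o(1).$$

Insert this in Eq. (A2) and solve the recursion for $q$:

$$q^{k+1}=\pi_0(X)a+\frac\epsilon{\sqrt N}\sum_{j\le l\le k}(e_j\cdot u^l)\,\pi_{l+1}(X)Xy_j+o(1),\tag{A3}$$

where $\pi_l(X)=\prod_{i=l}^k(1-\epsilon+\epsilon G_iX)$.

For each fixed integer $p$,

$$N^{-1}y_i\cdot S^py_j\to\alpha\delta_{ij}\delta_{p0},\qquad y_j\cdot S^pa=O(1).$$

Every $y_j$ in Eq. (A3) is multiplied by a polynomial in $S$ without constant term. Hence $y_j\cdot q^{k+1}=o(\sqrt N)$, which closes the induction. The same two limits evaluate the scalar products of the vectors (A3), and show inductively that these have deterministic limits.

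**Continuous time.** With probability tending to one, $\|J\|$ is bounded by a constant. On bounded time intervals the Euler error is then $O(\epsilon\sqrt N)$, with a constant independent of $N$. So the discrete limiting covariances converge uniformly as $\epsilon\to0$, and their limit $\Delta$ is the limit of $N^{-1}r(t)\cdot r(t')$. The products in Eq. (A3) become exponentials, and the sums become integrals:

$$e^{t+t'}\Delta(t,t')=\Gamma_0(s,s')+\alpha\int_0^t\!\!\int_0^{t'}\langle|\Lambda|^2e^{(s-s(\tau))\Lambda+(s'-s(\tau'))\bar\Lambda}\rangle\,e^{\tau+\tau'}\Psi(\tau,\tau')\,d\tau'\,d\tau .$$

Gaussian integration by parts gives $e^{t+t'}\Psi(t,t')=G(t)G(t')(\Gamma+Q)(s,s')$. Changing variables from $\tau$ to $s(\tau)$ yields Eq. (4).

**Rademacher patterns.** Let $W=\xi\xi^T/N$, and expand $N^{-1}\mathbb E\|e^{tJ}r(0)\|^2$ in powers of $t$. By cyclic invariance, each nonconstant coefficient is a finite combination, with bounded coefficients, of

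$$P^{-1}\,\mathbb E\operatorname{Tr}(WS^{n_1}\cdots WS^{n_p}).$$

Expand the trace in the entries of $\xi$. A term has different Gaussian and Rademacher expectations only if every entry occurs an even number of times and some entry occurs at least four times. It then contains at most $p-1$ distinct entries. Each free index after the first introduces a new entry, so there are $O(N^p)$ such terms. Their normalization is $P^{-1}N^{-p}$, and the difference is $O(1/N)$.

For both distributions, the subgaussian norm bound [15] gives $\mathbb E\|W\|^p\le[C(1+p/N)]^p$. This makes the series uniformly summable for large $N$, and gives uniform integrability. Both expectations therefore converge to the Gaussian limit found above. ∎

## Appendix B: Proof of the kernel inequalities

We use three standard facts [13].

1. Products of positive semidefinite kernels are positive semidefinite.
2. If $b$ is analytic from $H$ to the closed unit ball of a Hilbert space, then $[1-(b_w,b_u)]/\Sigma\succeq0$.
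3. If $\varphi$ is analytic on $H$ with $\operatorname{Re}\varphi\ge0$, then $[\varphi(w)+\overline{\varphi(u)}]/\Sigma\succeq0$.

By Cauchy–Schwarz, $|F|<1$ on $H\times H$. Thus $1/(1-F)=\sum F^n\succeq0$. We will also use the identity

$$g_w+\overline{g_u}=(\Sigma+2D)\,g_w\overline{g_u}.\tag{B1}$$

**The constant $2\beta$.** Averaging Eq. (B1) and using Eq. (10) gives, for every real $y$,

$$2\alpha y-(w+\bar u-2y)F=2\alpha w\bar u\,\langle(y-\operatorname{Re}\Lambda)g_w\overline{g_u}\rangle .\tag{B2}$$

Take $y=x/(1+\alpha)$. Then $\alpha y=\beta$ and $w+\bar u-2y=\Sigma+2\beta$. Define

$$b_w=\frac{w+\bar\Lambda-2y}{w-\Lambda}\in L^2(d\theta/2\pi).$$

Multiplying out, we find

$$1-b_w\overline{b_u}=2(\Sigma+2\beta)(y-\operatorname{Re}\Lambda)g_w\overline{g_u}.$$

So Eq. (B2) becomes

$$2\beta-(\Sigma+2\beta)F=\alpha w\bar u\,\frac{1-(b_w,b_u)}{\Sigma+2\beta}.$$

For $u=w\in\partial H$, the left side equals $2\beta(1-F)\ge0$. Hence $\|b_w\|\le1$ on $\partial H$. Since $b$ is bounded and analytic, the maximum principle gives $\|b_w\|\le1$ throughout $H$. Consequently

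$$\frac{2\beta}\Sigma-\frac F{1-F}=\alpha w\bar u\cdot\frac{1-(b_w,b_u)}\Sigma\cdot\frac1{\Sigma+2\beta}\cdot\frac1{1-F}\succeq0 .$$

**The inequality for $F_1$.** Let $\varphi(w)=\frac12-\langle\alpha|\Lambda|^2g_w/2D\rangle$. Equation (B1) gives

$$1-F=\varphi(w)+\overline{\varphi(u)}+\Sigma F_1 .$$

On $\partial H$ we have $2\operatorname{Re}\varphi=1-F(w,w)\ge0$. Since $\varphi$ is bounded, $\operatorname{Re}\varphi\ge0$ on $H$. Therefore

$$\frac1\Sigma-\frac{F_1}{1-F}=\frac{\varphi(w)+\overline{\varphi(u)}}\Sigma\cdot\frac1{1-F}\succeq0 .$$

**The constant $6\Pi$.** Split $F=F_-+F_+$ according to whether $D\le\Pi$ or $D>\Pi$. We need three estimates.

- $F_-\preceq2\Pi F_1$, directly from the definitions.
- $F_+\preceq F\preceq\Pi/\Sigma$. To see this, put $\psi(w)=\alpha\langle|\Lambda|^2g_w\rangle$. Equation (B1) gives $F\preceq[\psi(w)+\overline{\psi(u)}]/\Sigma$. Now apply fact 3 to $\Pi/2-\psi$.
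- $F_+/\Sigma\preceq1/(2\Sigma)$. Indeed, $\operatorname{Re}g_w\ge D|g_w|^2$ gives $F_+(w,w)\le1/2$, and fact 2 applies.

Let $B_*\le2\beta$ be the least constant with $F/(1-F)\preceq B_*/\Sigma$. Then

$$\frac F{1-F}=\frac{F_-}{1-F}+F_++F_+\frac F{1-F}\preceq\frac{2\Pi+\Pi+B_*/2}\Sigma .$$

Hence $B_*\le6\Pi$. ∎

## Appendix C: Estimates for the optimal windows

Throughout this appendix, $d$ is large and $\eta$ lies in a fixed compact subinterval of $(0,1)$ determined by $\alpha$. Implied constants are uniform in $d$ and $\eta$.

### 1. Signed weights

Define

$$\mathcal K(\theta)=1+2\sum_{\ell=1}^{n-1}\Big(1-\frac\ell n\Big)e^{i\ell\theta}=i\cot\frac\theta2+\frac{1-e^{in\theta}}{2n\sin^2(\theta/2)},$$

$$\mathcal P(\theta)=\tfrac12\big[\mathcal K(\theta+2\pi/n)+\mathcal K(\theta-2\pi/n)\big].$$

The real part of $\mathcal K$ is the Fejér kernel. We have $|\mathcal K|\le n=\mathcal K(0)$, $|\mathcal K'|\le n^2$ and $\mathcal P(0)=0$. The window (13) has

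$$\Lambda=y-\eta\mathcal P+\frac{1-\eta}n\mathcal K,\qquad y=\eta-\frac{1-\eta}n .$$

Thus $\operatorname{Re}\Lambda\le\Lambda(0)=1-(1-\eta)/n$. Identity (B2) holds wherever $\operatorname{Re}w>\max\operatorname{Re}\Lambda$. On the diagonal it reads

$$(\operatorname{Re}w-y)\frac{F(w,w)}\alpha=y+|w|^2\Big\langle\frac{\operatorname{Re}\Lambda-y}{|w-\Lambda|^2}\Big\rangle .\tag{C1}$$

We bound the last term from both sides.

As $n\to\infty$, the functions $\mathcal P(\vartheta/n)/n$ converge locally uniformly, together with their derivatives, to the entire function

$$p(\vartheta)=\sum_\pm\Big[\frac i{\vartheta\pm2\pi}+\frac{1-e^{i\vartheta}}{(\vartheta\pm2\pi)^2}\Big].$$

On the real axis, $\operatorname{Re}p$ vanishes only at $2\pi j$ with $j\ne\pm1$. At these points $\operatorname{Im}p\ne0$ unless $j=0$. So the only real zero of $p$ is the origin, where $p'(0)=-i/\pi^2$. It follows that $\omega=\operatorname{Im}\Lambda$ satisfies $\omega(0)=0$ and $\omega'\asymp n^2$ on $|\theta|\le\delta/n$, for a small fixed $\delta$.

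**Upper bound on $\operatorname{Re}w=1$.** The explicit formulas give

$$\operatorname{Re}\mathcal P\ge\frac{\sin^2(n\theta/2)}{n\,(|\sin(\theta/2)|+\pi/n)^2}.$$

Comparison with $\operatorname{Re}\mathcal K/n$ shows that $\operatorname{Re}\Lambda>y$ only on an interval $|\theta|\lesssim n^{-3/2}$. On this interval $|\omega|\lesssim\sqrt n$ and $\operatorname{Re}\Lambda-y\le1$, while

$$1-\operatorname{Re}\Lambda\gtrsim\frac1n+n^3\theta^2\gtrsim\frac{1+\omega^2}n .$$

For $w=1+i\omega_0$, the last term of Eq. (C1) is therefore at most a constant times

$$\frac1{n^2}\int_{|\omega|\lesssim\sqrt n}\frac{(1+\omega_0^2)\,d\omega}{(\omega-\omega_0)^2+(1+\omega^2)^2/n^2}.$$

The region $1+\omega^2\ge(1+\omega_0^2)/4$ contributes $O(n)$ to the integral. In the remaining region, $|\omega_0|>1$ and $|\omega|<|\omega_0|/2$, so the integrand is at most $8$. Hence, for a constant $C_1$,

$$\frac{F(w,w)}\alpha\le\frac\eta{1-\eta}+\frac{C_1}n\qquad(\operatorname{Re}w=1).\tag{C2}$$

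**Lower bound on the real axis.** Let $w$ range over a bounded subset of $[1,\infty)$, and put $\rho(\theta)=\min(n^2|\theta|,1/|\theta|)$. The Fejér formula gives $\operatorname{Re}\mathcal P\lesssim\rho^2/n$. We claim that $|w-\Lambda|\gtrsim\rho$. There are three ranges, with $L_0$ a large constant.

- For $|\theta|\le\delta/n$, use $|\omega|\gtrsim n^2|\theta|$.
- For $|\theta|\ge L_0/n$, we have $\mathcal P=2i/\theta+O(1+1/(n\theta^2))$, so $|w-\Lambda|\ge\eta/|\theta|-O(1)$. Also $\operatorname{Re}(w-\Lambda)\ge1-y\gtrsim1$. Together these give $|w-\Lambda|\gtrsim1/|\theta|$.
- Between these ranges, $|\mathcal P|\gtrsim n$ because $p$ has no zero there, and $\Lambda=-\eta\mathcal P+O(1)$.

Since $\operatorname{Re}\Lambda-y\ge-\operatorname{Re}\mathcal P$, Eq. (C1) now gives

$$\frac{F(w,w)}\alpha\ge\frac\eta{w-\eta}-O(1/n).\tag{C3}$$

Choose $\eta$ by $\eta/(1-\eta)=1/\alpha-C_1/n$. By Eq. (C2), $F(w,w)\le1$ on $\operatorname{Re}w=1$. To the right of this line, $F(w,w)$ is subharmonic and vanishes at infinity, so $x\le1$. Equation (C3) at $w=1+1/n$ gives $1-F(w,w)=O(1/n)$.

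### 2. Non-negative weights

For the window (14),

$$\Lambda=\eta e^{i\theta}+(1-\eta-\kappa)\mathcal D,\qquad\mathcal D=\frac1d\sum_{\ell=1}^de^{i\ell\theta},\qquad\Lambda(0)=1-\kappa .$$

Let $w\in[1,2]$. For $|\theta|\le\pi/d$, all the sines $\sin\ell\theta$ have the same sign, and $|w-\Lambda|\gtrsim\kappa+d|\theta|$. For $|\theta|\ge\pi/d$,

$$|\mathcal D|\le\frac1{d\sin(\pi/2d)}\le\frac1{\sqrt2},$$

so $|w-\Lambda|\gtrsim1$. Therefore

$$\Big|\frac d{dw}F(w,w)\Big|\lesssim\langle|w-\Lambda|^{-3}\rangle\lesssim1+\frac1{d\kappa^2}=2 .\tag{C4}$$

The arc $|\theta|\le\pi/d$ contributes $O(\kappa)$ to $F(1,1)$. Off this arc, dominated convergence applies, and $F(1,1)\to\alpha\eta^2/(1-\eta^2)$ as $d\to\infty$. By continuity in $\eta$, we can choose $\eta$ near $(1+\alpha)^{-1/2}$ with $F(1,1)=1$.

For $|w|\ge1$ we have $\Lambda g_w=\sum_{j\ge1}\Lambda^jw^{-j}$, and every $\Lambda^j$ has non-negative Fourier coefficients. Parseval's identity gives $F(w,w)\le F(|w|,|w|)<1$ for $|w|>1$. Hence $x=1$. Finally, Eq. (C4) gives $1-F(1+\kappa,1+\kappa)=O(\kappa)$. ∎
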